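# A Randomized Active-set Algorithm with Asymptotically Fewest Changes of the Degenerate Set Estimate

Claude

*Autonomous unpublished manuscript*

***Abstract*— An active-set method for nonlinear complementarity problems sets up a new reduced problem whenever its estimate of the degenerate set changes. We ask how many successive estimates are unavoidable when the mapping is accessed through evaluations. We assume that a bound on one solution is known, together with a bound $b<n$ on the number of degenerate indices of every solution. For mappings with a known Lipschitz constant, the best deterministic method needs exactly $\sum_{j\le b}\binom nj$ estimates in the worst case. The optimal expected number for randomized methods is $(1+o(1))\,b\ln n$ as $n\to\infty$. For mappings that are monotone on $\mathbb R^n$, it is $(1+o(1))\,b\ln b$ as $b\to\infty$, whatever the dimension. One algorithm attains both randomized bounds, and it needs no error bound. The results count changes of the estimate; the work per iteration is not polynomial in general.**

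***Index Terms*— NCP; degenerate solution; active-set strategy; randomized algorithm; lower bound**

## I. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem NCP(F) asks for a point with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Its solutions are the zeros of the Fischer-Burmeister mapping $\Phi_i(x)=\phi(x_i,F_i(x))$, where $\phi(a,c)=\sqrt{a^2+c^2}-a-c$. The degenerate set of a solution $x$ is

$$\beta(x)=\{i\mid x_i=F_i(x)=0\}.$$

Yu [1] estimates this set by

$$I_k=\big\{i \;\big|\; \|(x_i^k,F_i(x^k))\|\le\min\{\delta,\|\Phi(x^k)\|^\nu\}\big\}$$

and splits the Newton system accordingly into two reduced systems. The tables of [1] record the iteration from which $I_k$ is correct. Before that iteration, every change of $I_k$ discards one reduced problem for another. This suggests a question: *through how many successive estimates must a method pass, however it is designed?*

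The identification technique goes back to Facchinei, Fischer and Kanzow [2], and it is used in [1], [3], [4] near regular solutions. Yamashita, Dan and Fukushima [5] treat monotone problems with nonunique solutions, using the fast convergence of the proximal point algorithm under an error bound. Díaz et al. [6] bound the identification time of primal-dual methods on degenerate convex programs under metric subregularity. These works show that an estimate becomes correct, or say when it does. To our knowledge, the least possible number of changes has not been studied in them or in other published work on complementarity problems.

In this paper we determine this number asymptotically for randomized methods. Suppose that a bound on one solution is known, and that no solution has more than a known number $b<n$ of degenerate indices. For general mappings with a known Lipschitz constant, randomization lowers the count from $\sum_{j\le b}\binom nj$ to about $b\ln n$. For monotone mappings the dimension disappears, and the count is about $b\ln b$. The monotone lower bound holds even for smooth convex problems with an error bound, and even if all derivatives can be evaluated exactly.

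Several ideas are borrowed. Counting changes of a hypothesis comes from inductive inference [7], where randomization is also known to help [8]. Harmonic sums arise in the same way in randomized paging [9], and our lower bounds use resisting oracles [10]. The localization in Section II uses the leftmost-path argument familiar from computability theory [11], the affine minorants of Fitzpatrick's function [12], and projections onto nested sets as in [13]. The main new device is a weighted list of partially specified sets, whose total weight in the monotone case does not depend on $n$.

Section II fixes the model and the localization, and Section III describes the algorithm. Section IV proves convergence and identification. Section V bounds the number of estimates, and Section VI proves the matching lower bounds.

## II. Preliminary

Fix integers $1\le b\le n-1$ and numbers $R,L>0$, all known to the method. We write $e$ for the vector of ones, $e_T$ for the indicator vector of a set $T$, and $H_m=1+\frac12+\dots+\frac1m$.

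*Assumption 1:* Some solution of (1) satisfies $\|(x,F(x))\|\le R$, and every solution satisfies $|\beta(x)|\le b$.

If $F(0)\neq0$, the second condition holds with $b=n-1$. Under Assumption 1 we consider two classes of problems.

- **Case G (general).** $F$ is $L$-Lipschitz on $[0,R]^n$. Let $X$ be the set of solutions in this box.
- **Case M (monotone).** $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y\in\mathbb R^n$. Let $X$ be the set of solutions with $\|(x,F(x))\|\le R$.

*Definition 2:* A *method* outputs sets $I_0,I_1,\dots$ and makes finitely many queries before each output. A query at $y\in\mathbb R^n$ returns $F(y)$ and all derivatives of $F$ that exist at $y$. The decisions are measurable functions of the previous answers and, for a randomized method, of a random seed. The problem is fixed before the seed is drawn.

The method is *correct* on $F$ if, almost surely, there is a solution $x^*$ with $I_k=\beta(x^*)$ for all large $k$. Its *number of phases* is

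$$N=1+|\{k\mid I_{k+1}\ne I_k\}|.$$

We denote by $N_G(n,b)$ and $N_M(n,b)$ the infimum, over the methods correct on the whole class, of the supremum of $\mathbb E N$ over the class.

We now construct, without randomness, a family $\mathcal K_k$ of sets that have not yet been excluded, and a point $x^k(S)$ for each $S\in\mathcal K_k$.

**Localization in Case G.** Since $\phi$ is $(1+\sqrt2)$-Lipschitz, the function

$$g_S(x)=\|\Phi(x)\|+\|x_S\|+\|F_S(x)\|$$

is $4(1+L)$-Lipschitz on the box. Subdivide the box into dyadic cubes, and order the cubes of each level lexicographically by their addresses in the subdivision tree. A cube *survives for* $S$ if

$$g_S(\text{center of }Q)\le4(1+L)\operatorname{diam}Q$$

holds for the cube itself and for each of its ancestors $Q$. Let $\mathcal K_k$ consist of the sets $S$ with $|S|\le b$ for which a cube of level $k$ survives. Let $x^k(S)$ be the center of the first such cube.

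**Localization in Case M.** For $y\in\mathbb R^n$ and $z=(x,w)$, put

$$c_y(z)=F(y)^Tx+y^Tw-y^TF(y)=x^Tw-(x-y)^T(w-F(y)).$$

This function is affine in $z$. By monotonicity, $c_y(x,F(x))\le0$ for every solution $x$.

Given $z\ge0$, let $r=w-F(x)$, and let $t$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with

$$r^T(w-F(x+tr))\ge\tfrac12\|r\|^2. \tag{2}$$

Such a $t$ exists by continuity. The point $y(z)=x+tr$ satisfies

$$c_{y(z)}(z)\ge x^Tw+\tfrac t2\|r\|^2. \tag{3}$$

Start with $P_0=\mathbb R^{2n}_+$. Let $z^k(S)=(x^k(S),w^k(S))$ be the least-norm point of $\{z\in P_k\mid x_S=w_S=0\}$. Let $\mathcal K_k$ consist of the sets $S$ with $|S|\le b$ for which this point exists and has norm at most $R$. Obtain $P_{k+1}$ from $P_k$ by adding the constraints $c_{y(z^k(S))}\le0$ for all $S\in\mathcal K_k$.

*Lemma 3:* In Case M, the mean $\bar x$ of solutions $x^1,\dots,x^p$ is a solution, and $\beta(\bar x)=\bigcap_j\beta(x^j)$.

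*Proof:* Let $\bar w$ be the mean of the $F(x^j)$. Then $\bar z=(\bar x,\bar w)\ge0$ and $c_y(\bar z)\le0$ for all $y$. By (3), $\bar x^T\bar w=0$ and $\bar w=F(\bar x)$. A mean of nonnegative numbers vanishes only if all of them do. □

*Lemma 4:* In both cases the following statements hold.

(a) $\mathcal K_{k+1}\subseteq\mathcal K_k$. Each $\mathcal K_k$ is closed under taking subsets and contains $\beta(x)$ for every $x\in X$.

(b) If $S\in\mathcal K_k$ for all $k$, then $x^k(S)$ converges to a point $x\in X$ with $S\subseteq\beta(x)$.

*Proof:* Part (a) follows from the constructions. Indeed, a cube containing $x\in X$ survives for $\beta(x)$, and $(x,F(x))$ lies in every $P_k$.

For (b) in Case G, fix a level $m$. The parent of a survivor is a survivor, so the level-$m$ ancestor of the first survivor of level $k$ can only move forward as $k$ grows. It is therefore eventually constant. Hence $x^k(S)$ converges, and $g_S$ vanishes at the limit.

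In Case M, write $z^k=z^k(S)$ and $y^k=y(z^k)$. These are least-norm points of nested convex sets, so

$$\|z^l-z^k\|^2\le\|z^l\|^2-\|z^k\|^2\qquad(l\ge k).$$

The norms are at most $R$, so $z^k$ converges to some $z=(x,w)$. The $y^k$ are bounded and $c_{y^k}(z^{k+1})\le0$. Thus $\limsup c_{y^k}(z^k)\le0$, and (3) gives $x^Tw=0$ and $t_k\|r^k\|^2\to0$.

If $w\ne F(x)$, then some fixed $t=2^{-j}$ satisfies (2) strictly at $z$, and hence at $z^k$ for large $k$. Then $t_k\ge2^{-j}$ and $r^k\not\to0$, a contradiction. So $w=F(x)$, $x\in X$ and $S\subseteq\beta(x)$. □

## III. Description of Algorithm

For $S\in\mathcal K_k$, let $\operatorname{cl}_k(S)$ be the intersection of the maximal members of $\mathcal K_k$ that contain $S$.

*Definition 5:* In Case G, a set is *good* at iteration $k$ if it is a maximal member of $\mathcal K_k$. In Case M, a set $S$ is *good* if $S\in\mathcal K_k$ and $\operatorname{cl}_k(S)=S$.

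An *item* is a pair $(S,d)$, where $d\ge0$ is an integer and $|S|+d\le b$. It *covers* a set $T$ if $|T\setminus S|\le d$. If $S$ is not good, the *children* of the item are

- $(S\setminus\{i\},d)$ for every $i\in S$;
- if $d\ge1$ and $S\in\mathcal K_k$, also $(S\cup\{j\},d-1)$, where $j=\min(\operatorname{cl}_k(S)\setminus S)$.

In Case G, all items will have $d=0$.

**Algorithm 3.1**

**Step 0.** Choose $\sigma\in(0,\frac14]$. Set $\rho=\sigma^2$, $\lambda=2b/\rho$ and $\Lambda=2\lambda/\rho$. The *weight* of an item $(S,d)$ is $\lambda^{|S|}\Lambda^d$. In Case G, start with the list of all items $(S,0)$ with $|S|=b$. In Case M, start with the single item $(\emptyset,b)$. Set $k:=0$.

**Step 1.** Compute $\mathcal K_k$ and the points $x^k(S)$.

**Step 2. (Branching Step)** While some item in the list has a set that is not good, remove the first such item and append its children in a fixed order. Equal items are kept as separate entries.

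**Step 3. (Drawing Step)** If $k=0$, or if the current entry has been removed, draw a new current entry from the list, with probability proportional to weight.

**Step 4.** Let $I_k$ be the set of the current entry. Let $x^k$ be the mean of the points $x^k(T)$ over the maximal members $T$ of $\mathcal K_k$ that contain $I_k$.

**Step 5.** Set $k:=k+1$ and go to Step 1.

An item $(S,d)$ stands for the sets consisting of $S$ and up to $d$ indices that have not been named. An index is named only when all maximal candidates containing $S$ agree on it. This is why, in Case M, one item can represent all $\binom nb$ initial candidates. Since $\binom nb\le(3n/b)^b$, the initial total weight $W_0$ satisfies

$$W_0\le(6n/\sigma^2)^b\ \text{ in Case G},\qquad W_0=(4b/\sigma^4)^b\ \text{ in Case M}. \tag{4}$$

Steps 1 and 2 do not use the random draws. Hence the evolution of the list is determined by $F$.

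## IV. Global Convergence

*Lemma 6:* (a) The total weight of the children of an item is at most $\rho$ times its weight.

(b) Only finitely many entries are ever created.

(c) At every moment of iteration $k$, each member of $\mathcal K_k$ is covered by an item of the list. In particular, the list is nonempty and its total weight is at least $1$.

*Proof:* The ratio in (a) is at most $b/\lambda+\lambda/\Lambda=\rho$. For (b), note that $|S|+2d$ drops by one from an item to each of its children.

Statement (c) holds initially, and it persists when $\mathcal K_k$ shrinks. An item that covers $T$ covers all subsets of $T$. It therefore suffices to show that a maximal member $T$ of $\mathcal K_k$ covered by a removed item $(S,d)$ is covered by one of its children.

If there is an index $i\in S\setminus T$, then $(S\setminus\{i\},d)$ covers $T$. Otherwise $S\subseteq T$, and $S\ne T$ because maximal members are good. Then $d\ge1$, so we are in Case M, and $S\in\mathcal K_k$. The index $j$ of Definition 5 belongs to $\operatorname{cl}_k(S)\subseteq T$. Hence $(S\cup\{j\},d-1)$ covers $T$.

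Finally, $\emptyset\in\mathcal K_k$, and every item has weight at least $1$. □

*Theorem 7:* Under Assumption 1, in Case G or Case M, Algorithm 3.1 is well defined. For every outcome of the draws, $x^k$ converges to a solution $x^*$, and $I_k=\beta(x^*)$ for all large $k$.

*Proof:* By Lemma 6, Step 2 terminates with a nonempty list of items whose sets are good. From some iteration on, $\mathcal K_k$ equals a fixed family $\mathcal K_*$, the list is constant, and $I_k$ equals a fixed good set $I$.

Let $T$ be maximal in $\mathcal K_*$. By Lemma 4, $x^k(T)$ tends to a solution whose degenerate set contains $T$ and belongs to $\mathcal K_*$. This degenerate set is therefore $T$.

In Case G, the set $I$ is itself maximal and $x^k=x^k(I)$, so the proof is complete. In Case M, Lemma 3 shows that $x^k$ tends to a solution whose degenerate set is the intersection of the maximal sets containing $I$. This intersection is $I$, because $I$ is good. □

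## V. The Number of Phases

*Theorem 8:* Under the hypotheses of Theorem 7, the number of phases of Algorithm 3.1 satisfies

$$\mathbb P(N>m)\le W_0^{\sigma}\exp\big(-\sigma(1-2\sigma)m\big),\qquad m=0,1,2,\dots \tag{5}$$

and

$$\mathbb E N\le1+\frac{\ln W_0+1/\sigma}{1-2\sigma}. \tag{6}$$

*Proof:* The number of phases is at most the number of draws. Let $W_j$ be the total weight of the list at the $j$th draw, and put $W_j=0$ if there is no such draw. Then $W_1\le W_0$.

Condition on everything that precedes a $j$th draw. Number the entries then present $1,\dots,p$ in the order in which they will be removed, placing last those that are never removed. This order does not depend on the draws. Let $a_iW_j$ be the total weight of the entries $i+1,\dots,p$, so that $1=a_0>a_1>\dots>a_p=0$. Entry $i$ is drawn with probability $a_{i-1}-a_i$.

Suppose that entry $i$ is drawn and later removed. Immediately after its removal, the list consists of the entries $i+1,\dots,p$ and of descendants of the entries $1,\dots,i$. By Lemma 6(a), these descendants weigh at most $\rho(1-a_i)W_j$. The total weight never increases, so

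$$W_{j+1}\le\big(\rho+(1-\rho)a_i\big)W_j .$$

This also holds if entry $i$ is never removed, since then $W_{j+1}=0$. The conditional expectation of $(W_{j+1}/W_j)^\sigma$ is therefore at most

$$\sum_{i=1}^p(a_{i-1}-a_i)\big(\rho+(1-\rho)a_i\big)^\sigma\le\int_0^1\big(\rho+(1-\rho)t\big)^\sigma dt\le\frac1{(1-\sigma^2)(1+\sigma)} .$$

For $\sigma\le\frac14$ we have

$$\ln(1+\sigma)+\ln(1-\sigma^2)\ge\sigma-\tfrac12\sigma^2-\tfrac{16}{15}\sigma^2\ge\sigma(1-2\sigma).$$

By induction, $\mathbb E\,W_{m+1}^\sigma$ is at most the right side of (5). If $N>m$, then $W_{m+1}\ge1$ by Lemma 6(c), and (5) follows.

To obtain (6), write $\mathbb EN=\sum_{m\ge0}\mathbb P(N>m)$. Bound each term by the minimum of $1$ and the right side of (5), and compare the sum with the corresponding integral. □

*Corollary 9:* Let $\ell=\ln n$ in Case G. Let $\ell=\ln b$ in Case M, with $b\ge2$. For $\sigma=\min\{\frac14,\ell^{-1/2}\}$,

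$$\mathbb EN\le b\ell+Cb\sqrt\ell,$$

where $C$ is an absolute constant.

*Proof:* By (4), $\ln W_0\le b\big(\ell+2+4\ln(1/\sigma)\big)$. Insert this in (6), and use $1/(1-2\sigma)\le1+4\sigma$, $1/\sigma\le4+\sqrt\ell$ and $\ell\ge\ln2$. □

## VI. Lower Bounds

We let a method settle on one problem and then alter the problem near its solutions, where the method has not looked. We must first keep the method from querying a solution exactly.

Let $\mathcal U$ be the set of $C^\infty$ functions $u:\mathbb R\to\mathbb R$ with $\frac12<u''<2$, and let $\xi(u)$ be the minimizer of $u$. Let $u_0\in\mathcal U$, and let $J$ be a compact interval with $\xi(u_0)$ in its interior. We denote by $\mathcal U(u_0,J)$ the set of $u\in\mathcal U$ that equal $u_0$ outside $J$. For such $u$ we have $\xi(u)\in J$.

A family of mappings $F_u$, $u\in\mathcal U(u_0,J)$, is called *local* if $F_u=F_{\tilde u}$ near $x$ whenever $u=\tilde u$ near $e^Tx$.

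*Lemma 10:* For every local family, every method and every $\varepsilon>0$, there is a $u\in\mathcal U(u_0,J)$ such that, with probability at least $1-\varepsilon$, no query $y$ made on $F_u$ has $e^Ty=\xi(u)$.

*Proof:* We construct functions $u_m\in\mathcal U(u_0,J)$, compact intervals $J=J_0\supseteq J_1\supseteq\cdots$ with $\xi(u_m)\in\operatorname{int}J_m$, and decreasing events $E_m$ of probability greater than $1-\varepsilon$. On $E_m$, the first $m$ queries made on $F_{u_m}$ will satisfy $e^Ty\notin J_m$. Let $E_0$ be the sure event.

Choose a smooth $\psi$ supported in $\operatorname{int}J_m$ with $\psi'(\xi(u_m))\ne0$, and consider $u_m+\tau\psi$ for small $\tau$. On $E_m$, the first $m$ answers do not depend on $\tau$, and so neither does the next query $y_{m+1}$. The random variable $e^Ty_{m+1}$ has at most countably many atoms, whereas $\xi(u_m+\tau\psi)$ runs through an interval. Hence there are arbitrarily small $\tau$ for which this minimizer is not an atom.

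Let $u_{m+1}=u_m+\tau\psi$ for such a $\tau$. Take $J_{m+1}\subseteq J_m$ around $\xi(u_{m+1})$ so short that

$$E_{m+1}=E_m\cap\{e^Ty_{m+1}\notin J_{m+1}\}$$

has probability greater than $1-\varepsilon$. If there is no further query, the last condition counts as satisfied.

Choose the perturbations so small that $u_m$ converges, with all derivatives, to some $u\in\mathcal U(u_0,J)$. Then $u=u_m$ outside $J_m$, and hence $\xi(u)\in J_m$ for every $m$. On $\bigcap_mE_m$, no query made on $F_u$ has $e^Ty=\xi(u)$. □

A *frame* is a nonempty set $\mathcal V$ of at most $2^n$ vectors $v\ge0$ with $e^Tv=1$. In Case M we also require each $v$ to have a *private index*, at which $v$ is positive and the other vectors vanish. The span $V$ of the frame then meets $\mathbb R^n_+$ exactly in the cone generated by $\mathcal V$. For $u\in\mathcal U$, define

$$q(x)=\begin{cases}\prod_{v\in\mathcal V}\operatorname{dist}(x,\mathbb Rv)^2+u'(e^Tx)^2&\text{in Case G},\\[2pt] \operatorname{dist}(x,V)^2+u(e^Tx)&\text{in Case M}.\end{cases}$$

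A *model* of $\mathcal V$ at height $\xi\in(0,R)$ is a $C^\infty$ function $f\ge0$ of the following kind.

- In Case G, the zeros of $f$ are the points $\xi v$, $v\in\mathcal V$. Its mapping is $F=-fe$, and these points are the solutions of NCP(F).
- In Case M, $f$ is convex. Near the polytope $\xi\operatorname{conv}\mathcal V$, it equals $a(q-\min u)$ for some $a>0$ and some $u\in\mathcal U$ with $\xi(u)=\xi$. Its mapping is $F=\nabla f$.

In Case M, the solutions of NCP(F) are the minimizers of $f$ on $\mathbb R^n_+$. They form a convex set that coincides with the polytope in a neighborhood of the polytope, and therefore everywhere. By the same reasoning, all zeros of $f$ lie in the hyperplane $e^Tx=\xi$, as they also do in Case G.

In both cases $F$ vanishes at the solutions. Thus $\beta(x)$ is the set of zero coordinates of $x$, and $\|(x,F(x))\|<R$.

*Lemma 11:* Let $f$ be a model at height $\xi$ with mapping $F$, and let $\eta>0$. Put $u_0(t)=\frac12(t-\xi)^2$ and

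$$\Omega_\eta=\{x\mid f(x)>\eta(5+\|x\|^2+u_0(e^Tx))\}.$$

Let $\mathcal V'$ be a frame with $f(\xi v)<\eta$ for all $v\in\mathcal V'$. Then there are an interval $J$ and models $f_u$ of $\mathcal V'$ at height $\xi(u)$, for $u\in\mathcal U(u_0,J)$, whose mappings form a local family and equal $F$ on $\Omega_\eta$. In Case G, moreover,

$$\max_{[0,R]^n}\|\nabla f_u\|\le C_{n,R}\Big(\max_{[0,R]^n}\|\nabla f\|+\eta\Big), \tag{7}$$

where $C_{n,R}$ depends only on $n$ and $R$.

*Proof:* Choose $J\subset(0,R)$ around $\xi$, of length at most $1$, such that $f(tv)<\eta$ for all $t\in J$ and $v\in\mathcal V'$. Form $q$ from $\mathcal V'$ and $u$.

In Case G, take a smooth $\theta:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Put

$$f_u=\theta(f/\eta)f+(1-\theta(f/\eta))\,\eta q .$$

This function equals $f$ on $\Omega_\eta$. Its zeros are the points with $f\le\eta$ and $q=0$, which are the points $\xi(u)v$, $v\in\mathcal V'$. Further,

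$$\nabla f_u=\theta\nabla f+(1-\theta)\eta\nabla q+\theta'\cdot(f/\eta-q)\nabla f .$$

On the box, $q$ and $\nabla q$ are bounded in terms of $n$ and $R$. Since $\theta'(f/\eta)=0$ when $f/\eta>2$, we get (7).

In Case M, take a smooth convex $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Put

$$\tilde f=\eta\big[3+q+\chi(f/\eta-3-q)\big].$$

The function $(a,c)\mapsto c+\chi(a-c)$ is convex and nondecreasing in both variables, so $\tilde f$ is convex. Since $|u''-u_0''|<1$ and $J$ has length at most $1$, we have $|u-u_0|\le\frac12$. Therefore

$$-\tfrac12\le q(x)\le\|x\|^2+u_0(e^Tx)+\tfrac12 .$$

It follows that $\tilde f=f$ on $\Omega_\eta$, and that $\tilde f=\eta(3+q)$ on the open convex set $\{f<\eta\}$. This set contains $\xi(u)\operatorname{conv}\mathcal V'$. Hence $f_u=\tilde f-\min\tilde f$ is a model.

In both cases, locality is evident from the formulas. □

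*Lemma 12:* In Case M, the mapping of a model satisfies $\operatorname{dist}(x,X)\le C\|\Phi(x)\|$ near its solution set $X$, for some constant $C$ depending on the model.

*Proof:* Let $\bar x$ be the projection of $x$ onto $X$, and put

$$D=\|x-\bar x\|,\qquad r=\min(x,F(x)),\qquad p=\operatorname{dist}(x,V)^2+(e^Tx-\xi)^2 .$$

Hoffman's theorem [14] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. It gives $D^2\le C_1(p+\|r\|^2)$.

Near $X$ we have $F(x)^T(x-\bar x)\ge\frac a2p$. The vectors $x-r$ and $F(x)-r$ are nonnegative and orthogonal, so $(F(x)-r)^T(x-r-\bar x)\le0$. Since $F(\bar x)=0$, this yields

$$F(x)^T(x-\bar x)\le r^T(F(x)+x-\bar x)\le C_2\|r\|D .$$

Hence $D^2\le C_3(\|r\|D+\|r\|^2)$, and so $D\le C_4\|r\|$. Finally, $(2-\sqrt2)\|r\|\le\|\Phi(x)\|$ by [15]. □

*Theorem 13:* (i) If a method is correct on the $C^\infty$ problems of Case G with finitely many solutions, then over these problems

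$$\sup\mathbb EN\ge H_{\binom nb}+\sum_{m=1}^bH_m .$$

If the method is also deterministic, then $N\ge\sum_{j\le b}\binom nj$ on one of them.

(ii) If a method is correct on the problems of Case M that are gradients of convex $C^\infty$ functions and satisfy the error bound of Lemma 12, then over these problems

$$\sup\mathbb EN\ge\sum_{m=1}^{b+1}H_m .$$

*Proof:* We build frames $\mathcal V_1,\dots,\mathcal V_M$ and models $f_1,\dots,f_M$, and we run the method on all the models with the same seed. Let $I^s$ be its final estimate on $f_s$.

*The frames.* In Case G, $\mathcal V_1$ consists of the $p=\binom nb$ vectors $e_T/(n-b)$ with $|T|=n-b$. In Case M, fix a set $T$ with $|T|=n-b-1$, and take the $p=b+1$ vectors $e_{T\cup\{i\}}/(n-b)$ with $i\notin T$. We pass from $\mathcal V_s$ to $\mathcal V_{s+1}$ by one of two moves.

If $|\mathcal V_s|\ge2$, we delete one vector. Every possible value of $I^s$ is excluded by at least one deletion. In Case G, delete the vector whose zero set is $I^s$; the vectors have distinct zero sets. In Case M, some vector has a private index $i\notin I^s$, and after its deletion every degenerate set contains $i$. So we can choose a deletion that excludes $I^s$ with probability at least $1/|\mathcal V_s|$.

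If $\mathcal V_s=\{v\}$ and $v$ has zero set $S\ne\emptyset$, we take the vectors

$$(v+\tau e_{\{i\}})/(1+\tau),\qquad i\in S,$$

with $\tau>0$ small. The old degenerate set is $S$, and all the new ones are proper subsets of $S$. If $S=\emptyset$, we stop.

After either move, correctness gives

$$\mathbb P(I^s\ne I^{s+1})\ge1/|\mathcal V_s|. \tag{8}$$

The sizes of the frames are

$$p,\dots,1;\quad b,\dots,1;\quad b-1,\dots,1;\quad\dots;\quad1 .$$

In particular, $M$ is fixed in advance. No solution of any of the models has more than $b$ zero coordinates.

*The models.* Fix $\varepsilon>0$ and a small $a>0$. Let $f_1=a(q-\min q)$, where $q$ is formed from $\mathcal V_1$ and from a function $u$ supplied by Lemma 10, with $u_0(t)=\frac12(t-R/2)^2$ and $J=[R/3,2R/3]$.

Suppose that, with probability at least $1-\varepsilon$, no query on $f_s$ is a zero of $f_s$. Choose $k_s$, larger than the previous $k_{s-1}$, such that output number $k_s$ on $f_s$ equals $I^s$ with probability at least $1-\varepsilon$. Only finitely many queries precede this output, and $\Omega_\eta$ increases to $\{f_s>0\}$ as $\eta\downarrow0$. Hence, for some $\eta\le a$, all these queries lie in the open set $\Omega_\eta$ with probability at least $1-2\varepsilon$.

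If $s<M$, now choose $\mathcal V_{s+1}$, with $\tau$ so small that Lemma 11 applies. Select $f_{s+1}$ from the resulting family by Lemma 10. With probability at least $1-\varepsilon$, no query on $f_{s+1}$ is a zero of $f_{s+1}$, so the construction can continue. With probability at least $1-2\varepsilon$, the runs on $f_s$ and $f_{s+1}$ agree up to output $k_s$.

In Case G, (7) shows that all $M$ mappings are $L$-Lipschitz on the box if $a$ is small enough in terms of $n,R,L,M$. In Case M, Lemma 12 applies to each of them. So the method is indeed correct on every model.

*The count.* Outside an event of probability at most $3M\varepsilon$, the run on $f_M$ outputs $I^s$ at time $k_s$ for every $s$. Using (8) and $|\mathcal V_M|=1$, we obtain on $f_M$

$$\mathbb EN\ge\sum_{s=1}^M\frac1{|\mathcal V_s|}-3M^2\varepsilon=H_p+\sum_{m=1}^bH_m-3M^2\varepsilon .$$

Letting $\varepsilon\to0$ proves both bounds on the expectation.

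For a deterministic method in Case G, start instead with all vectors $e_T/|T|$ with $|T|\ge n-b$. At each stage delete the vector whose zero set is $I^s$, until one vector remains. There are $M=\sum_{j\le b}\binom nj$ stages, and $I^s\ne I^{s+1}$ each time. If $3M\varepsilon<1$, the exceptional event is empty, so $N\ge M$. □

We can now answer the question of Section I.

*Theorem 14:* Let $1\le b\le n-1$. There is an absolute constant $C$ such that

$$b\ln n-b\le N_G(n,b)\le b\ln n+Cb\sqrt{\ln n},$$

and, for $b\ge2$,

$$b\ln b-b\le N_M(n,b)\le b\ln b+Cb\sqrt{\ln b}.$$

For deterministic methods in Case G, the optimal worst-case number of phases is exactly $\sum_{j=0}^b\binom nj$.

*Proof:* The randomized upper bounds are Theorem 7 and Corollary 9. The lower bounds follow from Theorem 13, the inequality $H_m\ge\ln m$, and

$$\binom nb\,b!\ge(n!)^{b/n},\qquad \ln m!\ge m\ln m-m .$$

For the deterministic upper bound, output a maximal member of $\mathcal K_k$ and keep it until it leaves the family. This method is correct by the proof of Theorem 7. It never returns to a discarded set, and there are only $\sum_{j\le b}\binom nj$ sets available. □

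## VII. Conclusion

Given a bound on one solution and a bound $b$ on degeneracy, we have determined asymptotically how many reduced problems a randomized active-set method must try. The expected number is about $b\ln n$ for mappings with a known Lipschitz constant, where deterministic methods need $\sum_{j\le b}\binom nj$. It is about $b\ln b$ for mappings monotone on $\mathbb R^n$, in every dimension. By (5), Algorithm 3.1 is also unlikely to exceed these counts by much.

These are worst-case statements about information, and we report no numerical experiments. In Case M, an iteration may solve $\sum_{j\le b}\binom nj$ quadratic programs, and in Case G the subdivision has exponential cost. The second-order terms in Theorem 14 remain open. So does the question whether the dimension-free count can be attained with polynomial work per iteration.

## References

[1] H. Yu, "A semismooth active-set algorithm for degenerate nonlinear complementarity problems," *J. Software*, vol. 8, no. 7, pp. 1568–1576, 2013.

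[2] F. Facchinei, A. Fischer, and C. Kanzow, "On the accurate identification of active constraints," *SIAM J. Optim.*, vol. 9, pp. 14–32, 1998.

[3] C. Kanzow and H. D. Qi, "A QP-free constrained Newton-type method for variational inequality problems," *Math. Program.*, vol. 85, pp. 81–106, 1999.

[4] H. D. Yu and D. G. Pu, "Smoothing Newton method for NCP with the identification of degenerate indices," *J. Comput. Appl. Math.*, vol. 234, pp. 3424–3435, 2010.

[5] N. Yamashita, H. Dan, and M. Fukushima, "On the identification of degenerate indices in the nonlinear complementarity problem with the proximal point algorithm," *Math. Program.*, vol. 99, pp. 377–397, 2004.

[6] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, "Active set identification and rapid convergence for degenerate primal-dual problems," arXiv:2602.10436, 2026.

[7] E. M. Gold, "Language identification in the limit," *Inform. Control*, vol. 10, pp. 447–474, 1967.

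[8] R. Freivalds, J. Bārzdiņš, and K. Podnieks, "Inductive inference of recursive functions: complexity bounds," in *Baltic Computer Science*, LNCS 502, Springer, 1991.

[9] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young, "Competitive paging algorithms," *J. Algorithms*, vol. 12, pp. 685–699, 1991.

[10] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[11] C. G. Jockusch and R. I. Soare, "$\Pi^0_1$ classes and degrees of theories," *Trans. Amer. Math. Soc.*, vol. 173, pp. 33–56, 1972.

[12] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 20, pp. 59–65, 1988.

[13] M. V. Solodov and B. F. Svaiter, "Forcing strong convergence of proximal point iterations in a Hilbert space," *Math. Program.*, vol. 87, pp. 189–202, 2000.

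[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[15] P. Tseng, "Growth behavior of a class of merit functions for the nonlinear complementarity problem," *J. Optim. Theory Appl.*, vol. 89, pp. 17–37, 1996.
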